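# Characterizations of WCG and WLD Banach spaces by approximation of subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Mosco convergent sequences of proper lower semicontinuous convex functions on a real Banach space $E$. We prove that $E$ is weakly compactly generated (WCG) if and only if $E^*$ carries a norm, not necessarily equivalent to the dual norm, in which every subgradient of every Mosco limit is a limit of subgradients of the approximating functions. All such norms are determined. For general Hausdorff locally convex topologies on $E^*$ we require that the subgradients be chosen by a rule fixed in advance. Some such topology admits a rule using only $n$ and the $n$-th function if and only if $E$ is WCG. Some such topology admits a rule using the first $n$ functions if and only if $E$ is weakly Lindelöf determined (WLD). For the weak* topology, we characterize subspaces of WCG spaces by rules for almost increasing sequences of 1-Lipschitz functions, and WCG spaces by continuous selections of subgradients along Mosco continuous, locally uniformly bounded families.

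**Keywords:** subdifferentials, Attouch's theorem, Mosco convergence, weakly compactly generated spaces, weakly Lindelöf determined spaces, selections.

## 1. Introduction

Let $f$ be the Mosco limit of proper lower semicontinuous convex functions $f_n$ on a Banach space $E$, and let $\bar u\in\partial f(\bar x)$. If $E$ is reflexive, the necessity part of the Attouch theorem provides sequences with

$$u_n\in\partial f_n(x_n),\qquad x_n\to\bar x,\qquad f_n(x_n)\to f(\bar x),\qquad u_n\to\bar u, \tag{1}$$

the last limit being taken in norm, see Attouch (1984). This fails without reflexivity, see Attouch and Beer (1993) and, for related defects of Mosco convergence, Beer and Borwein (1990). One remedy is to strengthen the convergence of the functions, as in Attouch and Beer (1993) and Combari and Thibault (1998).

The other remedy, due to Zagrodny (2005a,b, 2007), is to weaken the topology of $E^*$. If $E$ is generated by a weakly compact set $Q$, then the last limit in (1) can be made uniform on $Q$. It can be made a weak* limit if the functions are uniformly bounded above on an open set. Zagrodny (2007) replaced that bound by an inequality of the form $f_n+c\,d_Q+\epsilon_n\ge0$, where $d_Q$ is the distance from $Q$. Related results are in Fitzpatrick and Lewis (2006), for support functions on WCG spaces, and in Zagrodny (2026), for Moreau envelopes and uniformly Gâteaux smooth norms.

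These results give sufficient conditions. They leave open whether the weakly compact set is only a tool of the proof, and whether another topology on $E^*$ would work in a larger class of spaces. We show that every norm for which (1) always holds is the norm of uniform convergence on a weakly compact subset of $E$. Thus such a norm exists exactly in WCG spaces (Corollary 1).

More generally, we allow any Hausdorff locally convex topology on $E^*$ and ask how much information is needed to choose $u_n$. The knowledge of $n$ and $f_n$ suffices exactly in WCG spaces, and we describe all the topologies that occur (Theorem 3). The knowledge of $f_1,\dots,f_n$ suffices exactly in WLD spaces (Theorem 4). No boundedness of the functions is assumed in these results. Section 4 contains two converses for the weak* topology itself. We do not characterize the spaces in which, for a nonmetrizable topology, the sequences in (1) merely exist. Example 1 shows that this class is strictly larger than WLD.

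The pattern resembles the characterizations of Corson and Eberlein compacta by games with full and restricted information, see Gruenhage (1984, 1986). The bookkeeping in the easy half of Theorem 4 is the usual one for $\Sigma$-products, see Gruenhage (1976). In those games the topology is given and a strategy supplies neighbourhoods. Here the topology is unknown, and a rule supplies only points and is tested only on Mosco convergent sequences.

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space with closed unit ball $B_E$, regarded as a subspace of $E^{**}$. We write $\Gamma(E)$ for the set of proper lower semicontinuous convex functions on $E$. For a bounded set $Q\subset E$ put
$$|u|_Q:=\sup_{q\in Q}|u(q)|,\qquad u\in E^*.$$

The space $E$ is *WCG* if it has a linearly dense weakly compact subset, which may be taken convex and symmetric. It is *WLD* if there is a linearly dense set $G\subset B_E$ such that $\{g\in G: u(g)\ne0\}$ is countable for each $u\in E^*$. The WCG spaces, their subspaces and the WLD spaces form three strictly increasing classes, see Rosenthal (1974) and Argyros and Mercourakis (1993).

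A sequence $\{f_n\}\subset\Gamma(E)$ *Mosco converges* to $f\in\Gamma(E)$ if:

**S1:** $f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$ weakly;

**S2:** each $x\in E$ is the norm limit of points $x_n$ with $f_n(x_n)\to f(x)$.

We call the sequence *normalized* if in addition $f(0)=0$ and $0\in\partial f(0)$. Problem (1) reduces to this case on passing to $f_n(\bar x+\cdot)-\bar u-f(\bar x)$.

By the Brøndsted–Rockafellar theorem, every member of $\Gamma(E)$ has a subgradient at some point. A *rule* is any mapping that assigns to each finite list $(g_1,\dots,g_n)$ in $\Gamma(E)$ a pair $(x,u)$ with $u\in\partial g_n(x)$. No regularity of this mapping is required. The rule is *memoryless* if the pair depends only on $n$ and $g_n$.

Applied to the lists $(f_1,\dots,f_n)$, a rule produces pairs $(x_n,u_n)$. Given a topology $\tau$ on $E^*$, the rule is *$\tau$-convergent* if for every normalized sequence

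**a:** $x_n\to0$ and $f_n(x_n)\to0$;

**b:** $u_n\to0$ in $\tau$.

We use two known structural results. A *suitable model* is a countable elementary submodel $M$ of $H(\theta)$, for a large regular $\theta$, which contains the finitely many objects fixed in the argument. For a Banach space $X\in M$, let $X_M$ be the closure of $X\cap M$. For $N\subset X^*$, let $N_\perp$ be its annihilator in $X$.

**THEOREM 1** (Kubiś, 2009; Kalenda, 2020) *Let $N$ be a 1-norming subspace of $X^*$ such that*
$$X=X_M+(N\cap M)_\perp\quad\text{for all suitable models }M. \tag{2}$$
*Then $X$ admits a bounded linear injection into some $c_0(I)$. For $N=X^*$, condition (2) holds if and only if $X$ is WLD.*

Indeed, Kubiś shows that (2) yields a projectional skeleton, and proves the last assertion. By Theorem 1.2 of Kalenda (2020), a space with a projectional skeleton has a Markushevich basis. Its normalized coordinate functionals define the injection.

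**THEOREM 2** (Fabian, Montesinos and Zizler, 2004) *$E$ is a subspace of a WCG space if and only if for each $\epsilon>0$ the ball $B_E$ is a countable union of sets whose weak\* closures in $E^{**}$ lie in $E+\epsilon B_{E^{**}}$.*

## 3. Results

We first state the main results. No relation between $\tau$ and the norm or weak* topology is assumed.

**THEOREM 3** *For a Hausdorff locally convex topology $\tau$ on $E^*$ the following are equivalent:*

**i:** *there is a memoryless $\tau$-convergent rule;*

**ii:** *$\tau$ is coarser than the topology of $|\cdot|_Q$ for some weakly compact convex symmetric set $Q\subset E$.*

*If $\tau$ is metrizable, they are also equivalent to*

**iii:** *every normalized sequence has subgradients $u_n\in\partial f_n(x_n)$, at some points $x_n$, with $u_n\to0$ in $\tau$.*

*A Hausdorff locally convex topology satisfying (i) exists if and only if $E$ is WCG.*

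**COROLLARY 1** *Let $|\cdot|$ be any norm on $E^*$. Then (1) can be achieved, with $|u_n-\bar u|\to0$, for every Mosco convergent sequence in $\Gamma(E)$ and every subgradient of its limit if and only if $|\cdot|=|\cdot|_Q$ for a weakly compact convex symmetric set $Q\subset E$. Such a norm exists if and only if $E$ is WCG.*

**THEOREM 4** *There is a Hausdorff locally convex topology $\tau$ on $E^*$ admitting a $\tau$-convergent rule if and only if $E$ is WLD. For any such $\tau$, all $\tau$-continuous linear functionals belong to $E$.*

Rules will be built from the following lemma. In WCG spaces it is due to Zagrodny (2005b, Theorem 2.2). We include a short proof.

**LEMMA 1** *Let $\{f_n\}$ be normalized and let $Q\subset E$ be nonempty, weakly compact, convex and symmetric. Then there are $u_n\in\partial f_n(x_n)$ with $x_n\to0$, $f_n(x_n)\to0$ and $|u_n|_Q\to0$.*

*Proof.* We may ignore finitely many $n$. Take $y_n\to0$ with $f_n(y_n)\to0$, and let $m_n$ be the minimum of $f_n$ on $y_n+Q$. By the Eberlein–Šmulian theorem and (S1), $\liminf m_n\ge0$. Hence
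$$\epsilon_n:=f_n(y_n)-m_n+1/n\to0.$$
The weakly closed set $\{f_n\le m_n-1/n\}$ misses the weakly compact set $y_n+Q$. It therefore misses $y_n+B_n$, where $B_n:=Q+\delta_nB_E$ for some $\delta_n\in(0,1]$. The set $B_n$ is the closed unit ball of an equivalent norm $\|\cdot\|_n$.

Ekeland's principle gives $x_n\in y_n+\sqrt{\epsilon_n}B_n$, with $f_n(x_n)\le f_n(y_n)$, which minimizes $f_n+\sqrt{\epsilon_n}\|\cdot-x_n\|_n$ on $y_n+B_n$. For $\epsilon_n<1$ this point is interior, so the sum rule gives $u_n\in\partial f_n(x_n)$ with
$$|u_n|_Q\le|u_n|_{B_n}\le\sqrt{\epsilon_n}.$$
The sets $B_n$ are uniformly bounded and $f_n(x_n)>f_n(y_n)-\epsilon_n$, which gives the other two limits. ■

The next lemma represents elements of the bidual by decreasing sequences of convex sets.

**LEMMA 2** *Suppose that a Banach space $F$ admits a bounded linear injection into $c_0(I)$. Let $\phi\in F^{**}\setminus F$ and $r=\|\phi\|$. Then there are closed convex sets $rB_F\supset C_1\supset C_2\supset\cdots$ with empty intersection such that $\phi$ lies in the weak\* closure of each $C_n$.*

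*Proof.* Suppose first that on some sequence $\{v_i\}\subset F^*$ the functional $\phi$ agrees with no element of $rB_F$. By Goldstine's theorem we may take
$$C_n=\{y\in rB_F:\ |v_i(y)-\phi(v_i)|\le1/n\ \text{ for } i\le n\}.$$

Otherwise $\phi$ agrees on each countable subset of $F^*$ with an element of $rB_F$. Let $Ty=(t_\gamma(y))_{\gamma\in I}$ be the injection, with $\|t_\gamma\|\le1$, and put $a=(\phi(t_\gamma))_{\gamma\in I}$. On each countable subset of $I$ the vector $a$ agrees with a member of $c_0(I)$, so $a\in c_0(I)$. At most one $y\in F$ satisfies $Ty=a$, and this $y$ differs from $\phi$. After adding one coordinate we may therefore assume $a\notin T(F)$. Then the sets
$$C_n=\{y\in rB_F:\ \|Ty-a\|_\infty\le 2r/n\}$$
have empty intersection.

Let $V\subset F^*$ be finite. Choose successively $y_1,\dots,y_n\in rB_F$ so that $y_j$ agrees with $\phi$ on $V$ and on every $t_\gamma$ with $\gamma$ in the support of some $Ty_i-a$, $i<j$. These are countably many conditions. The vectors $Ty_j-a$ have disjoint supports and norms at most $2r$. Hence $(y_1+\dots+y_n)/n$ belongs to $C_n$, and it agrees with $\phi$ on $V$. ■

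We now introduce the functions on which rules will be tested. For a weak* closed subspace $Z\subset E^*$, let $\pi_Z:E\to E_Z:=E/Z_\perp$ be the quotient map. Then $E_Z^*=Z$ isometrically. For $\phi\in E^{**}$, the relation $\phi|_Z\in E_Z$ means that $\phi$ agrees on $Z$ with an element of $E$.

For a nonempty bounded closed convex set $C\subset E_Z$ with $0\notin C$, put
$$h_{Z,C}(x):=\inf\{-t:\ t\ge0,\ \pi_Zx\in tC\},\qquad \inf\emptyset=+\infty.$$
Since $C$ is bounded and at positive distance from $0$, the convex cone $\{(tc,\alpha):t\ge0,\ c\in C,\ \alpha\ge-t\}$ is closed. Thus $h_{Z,C}$ is a sublinear member of $\Gamma(E)$, and the infimum is attained when finite. A subgradient $u$ of $h_{Z,C}$ at any point satisfies $u\le h_{Z,C}$, so
$$u\in Z\quad\text{and}\quad u\le-1\ \text{ on }C. \tag{3}$$

**LEMMA 3** *Let the sets $C_n$ below be nonempty, bounded, closed and convex. The following sequences are normalized:*

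**i:** *$h_n=h_{Z,C_n}$, where the sets $C_n\subset E_Z\setminus\{0\}$ decrease and have empty intersection;*

**ii:** *$h_n=h_{Z_n,\,C_n+k_n^2\pi_{Z_n}e}$, where $z_0\in Z_1\subset Z_2\subset\cdots$, $e\in E$, $\|z_0\|=z_0(e)=1$, $2\le k_n\to\infty$ and $C_n\subset k_nB_{E_{Z_n}}$.*

*Proof.* The limit will be the indicator function of a closed convex cone $K$. It suffices to check two statements:

- If $x_n\to x$ weakly along a subsequence on which $h_n(x_n)=-t_n$ is finite, then $t_n\to0$ along it and $x\in K$.
- Each $x\in K$ is a norm limit of points $x_n\in\operatorname{dom}h_n$.

(i) Let $K=Z_\perp$. The second statement is clear. For the first, write $\pi_Zx_n=t_nc_n$ with $c_n\in C_n$. The numbers $t_n$ are bounded. If they had a cluster point $t>0$, then $\pi_Zx/t$ would belong to every $C_m$. Hence $t_n\to0$ and $\pi_Zx=0$.

(ii) The functions are well defined because $z_0\ge k_n^2-k_n>0$ on the sets involved. Let $K=[0,\infty)e+\bigcap_m(Z_m)_\perp$. Suppose that
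$$\pi_{Z_n}x_n=t_n(c_n+k_n^2\pi_{Z_n}e),\qquad c_n\in C_n.$$
Applying $z_0$ gives $t_nk_n^2\to\alpha:=z_0(x)\ge0$, so $t_nk_n\to0$. Applying any $z\in Z_m$ then gives $z(x)=\alpha z(e)$. Thus $x\in K$.

Conversely, let $x\in K$ and $\alpha=z_0(x)$. Choose $b_n\in E$ with $\pi_{Z_n}b_n\in C_n$ and $\|b_n\|\le2k_n$. The points $x+\alpha k_n^{-2}b_n$ lie in $\operatorname{dom}h_n$ and tend to $x$. ■

*Proof of Theorem 4.* **Sufficiency.** Let $G\subset B_E$ be as in the definition of a WLD space, and let $\tau$ be the topology of pointwise convergence on $G$. For each $u\in E^*$ fix a sequence $\{e_j(u)\}\subset G$ containing all points of $G$ at which $u$ is nonzero.

Suppose that $u_1,\dots,u_{n-1}$ have been chosen. Let $Q_n$ be the closed convex symmetric hull of $0$ and the points $e_j(u_i)/(i+j)$ with $i<n$, $j\ge1$. Choose a pair $(x_n,u_n)$ in the graph of $\partial g_n$ which minimizes
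$$\|x\|+|g_n(x)|+|u|_{Q_n} \tag{4}$$
to within $1/n$. This defines a rule.

Apply it to a normalized sequence. The closure $Q$ of $\bigcup Q_n$ is compact, convex and symmetric. By Lemma 1 for this $Q$, the chosen values of (4) tend to $0$. This gives (a), and also $u_n(e_j(u_i))\to0$ for all $i,j$. At the remaining points of $G$ all the $u_n$ vanish, so (b) holds.

**Necessity.** Fix a rule satisfying (b). Property (a) will not be used. Let $D$ be the dual of $(E^*,\tau)$, which separates the points of $E^*$. A norm null sequence in $E^*$ is a normalized sequence of linear functions, so it is $\tau$-null. Hence $\tau$ is coarser than the norm topology and $D\subset E^{**}$.

We run one argument in two cases:

- (A) $\mathcal Z$ is the family of weak* closed, weak* separable subspaces of $E^*$.
- (B) $E$ admits a bounded linear injection into some $c_0(I)$, and $\mathcal Z=\{E^*\}$.

In both cases each $E_Z$, $Z\in\mathcal Z$, injects into some $c_0(I)$. In case (A) this is because countably many functionals separate its points. Also, the weak* closed span of countably many members of $\mathcal Z$ belongs to $\mathcal Z$. Put
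$$X:=\{\phi\in E^{**}:\ \phi|_Z\in E_Z\ \text{ for all }Z\in\mathcal Z\}.$$
This is a closed subspace of $E^{**}$ containing $E$, and $E^*$ is a 1-norming subspace of $X^*$. In case (B), $X=E$. We shall prove (2) for $X$ and $N=E^*$.

*Step 1: $D\subset X$.* Suppose that $\phi\in D$ and $\phi|_Z\notin E_Z$ for some $Z\in\mathcal Z$. Take the sets $C_n\subset E_Z$ of Lemma 2, omitting the finitely many that contain $0$. By Lemma 3(i), the functionals $u_n$ produced by the rule from $\{h_{Z,C_n}\}$ are $\tau$-null. But (3) gives $\phi(u_n)\le-1$, a contradiction.

*Step 2: compact sets associated with the rule.* Fix $\phi_0\in D$ and $z_0\in E^*$ with $\|z_0\|=\phi_0(z_0)=1$. A *state* consists of a finite, possibly empty, list in $\Gamma(E)$ and a space $Z$ with $z_0\in Z\in\mathcal Z$. For an integer $k\ge2$, a *$k$-move* replaces $Z$ by some $Z'\in\mathcal Z$ containing $Z$ and appends to the list a function
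$$h_{Z',\,C+k^2\phi_0|_{Z'}},\qquad \emptyset\ne C\subset kB_{E_{Z'}},\quad C\text{ closed and convex}. \tag{5}$$
The *answer* to the move is the functional which the rule assigns to the extended list.

Let $U(s,k)$ be the set of all answers occurring in finite strings of $k$-moves that start at the state $s$. Define the weak* compact set
$$A(s,k):=\{\phi\in kB_{E^{**}}:\ \phi\ge-1/2\ \text{ on }U(s,k)\}.$$
We claim that
$$A(s,k)\subset X. \tag{6}$$

Suppose that $\phi\in A(s,k)$ and $\phi|_{Z'}\notin E_{Z'}$ for some $Z'\in\mathcal Z$. Enlarging $Z'$, we may assume that it contains the space of the state $s$. Apply Lemma 2 to $\phi|_{Z'}$. Starting at $s$, make the $k$-moves given by $Z'$ and the sets $C_1,C_2,\dots$. Finitely many initial functions do not affect Mosco convergence, so by Lemma 3(i) the answers $u_n$ are $\tau$-null. By (3),
$$\phi(u_n)+k^2\phi_0(u_n)\le-1 .$$
This is impossible, since $\phi(u_n)\ge-1/2$ and $\phi_0(u_n)\to0$. Thus (6) holds.

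*Step 3: reflection.* Let $M$ be a suitable model containing $E$, $\mathcal Z$, $X$, $\phi_0$, $z_0$ and the rule. Let $d\in D$ be arbitrary, not necessarily in $M$. We claim that there are a state $s\in M$ and an integer $k\ge\max\{2,\|d\|\}$ such that
$$d\ge-1/2\quad\text{on }U(s,k)\cap M. \tag{7}$$

Suppose not. Start with any such $s$ and $k$, and take $u\in U(s,k)\cap M$ with $d(u)<-1/2$. By elementarity, $M$ contains a string of $k$-moves from $s$ whose last answer is $u$. Its final state belongs to $M$. Continue from that state with $k+1$, and so on.

The spaces in the resulting infinite string increase, and the weak* closure of their union belongs to $\mathcal Z$. On this closure $\phi_0$ agrees with some $e\in E$, by Step 1. Lemma 3(ii) shows that the sequence of functions is normalized. Yet $d(u)<-1/2$ for infinitely many answers $u$, contrary to (b). This proves (7).

Next we show that some element of $A(s,k)$ agrees with $d$ on $E^*\cap M$. Otherwise, by weak* compactness of $kB_{E^{**}}$, there are $v_1,\dots,v_m\in E^*\cap M$, closed intervals $I_j\ni d(v_j)$ with rational endpoints, and a finite set $U_0\subset U(s,k)$ such that the system
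$$\|\phi\|\le k,\qquad \phi(v_j)\in I_j\ \ (j\le m),\qquad \phi\ge-1/2\ \text{ on }U_0$$
has no solution $\phi\in E^{**}$. By elementarity, $U_0$ can be chosen in $M$, and then $U_0\subset M$. By (7), $d$ is a solution, a contradiction.

*Step 4: the decomposition.* Let $Z_M$ be the weak* closure of $E^*\cap M$. In both cases, restriction to $Z_M$ defines an operator $\rho:X\to E_{Z_M}$ with kernel $(E^*\cap M)_\perp$. By elementarity, $B_{E^*}\cap M$ norms each element of $X\cap M$. Hence $\rho$ is isometric on $X_M$, and $Y:=\rho(X_M)$ is a closed subspace.

Let $A=A(s,k)$ with $s\in M$, so that $A\in M$. By (6), $\rho(A)$ is a weakly compact subset of $E_{Z_M}$. Its weak topology therefore coincides with the coarser Hausdorff topology of pointwise convergence on $E^*\cap M$. A nonempty subset of $A$ defined by finitely many elements of $E^*\cap M$ and rational open intervals belongs to $M$, so it meets $M$. Thus $\rho(A\cap M)$ is weakly dense in $\rho(A)$, and $\rho(A)\subset Y$.

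Step 3 now gives $\rho(D)\subset Y$. Since $D$ separates the points of $Z_M=E_{Z_M}^*$, we get $Y=E_{Z_M}$. Therefore $X=X_M+\ker\rho$, which is (2).

*Step 5: conclusion.* Case (A) and Theorem 1 show that $X$, and hence $E$, injects into some $c_0(I)$. So case (B) is available. In that case (2) says that $E$ is WLD, and Step 1 says that $D\subset E$. ■

*Proof of Theorem 3 and Corollary 1.* Under (ii), minimize (4) to within $1/n$ with the fixed set $Q_n=Q$. This rule is memoryless, and Lemma 1 gives (i). Clearly (i) implies (iii). If $\tau$ is metrizable and (iii) holds, choose a subgradient of $g_n$ whose distance from $0$ is within $1/n$ of the infimum over all subgradients. This memoryless rule satisfies (b).

It remains to derive (ii) from a memoryless rule satisfying (b). Write $u^{(n)}(g)$ for the functional which it assigns to $g$ at stage $n$. By the preceding proof we may use case (B). For $k\ge2$ take a state $s_k$ whose list has length $k$, and put $A_k:=A(s_k,k)$. By (6), $A_k$ is a weakly compact subset of $kB_E$. Every element of $U(s_k,k)$ has the form $u^{(n)}(h)$ with $n>k$ and $h$ as in (5).

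Let $p$ be a $\tau$-continuous seminorm. We claim that $p\le1/2$ on $U(s_k,k)$ for all large $k$. Otherwise there are integers $0=n_0<k_1<n_1<k_2<n_2<\cdots$ and functions $h_j$ of the form (5), with $k=k_j$, such that
$$p\big(u^{(n_j)}(h_j)\big)>1/2.$$
Put $f_n=h_j$ for $n_{j-1}<n\le n_j$. This sequence is normalized by Lemma 3(ii), which contradicts (b).

Let $W_p$ be the set of linear functionals $\phi$ on $E^*$ with $|\phi|\le p$. Since $p$ is norm continuous, $W_p$ is a weak* compact convex symmetric subset of $E^{**}$. By the claim, $W_p\subset A_k$ for large $k$. Thus $W_p$ is a weakly compact subset of $E$, and the Hahn–Banach theorem gives
$$p=|\cdot|_{W_p}. \tag{8}$$

Let $Q$ be the closed convex symmetric hull of $\bigcup_k k^{-2}A_k$. Since $0\in k^{-2}A_k\subset k^{-1}B_E$, this union is weakly compact, and so is $Q$ by Krein's theorem. Every $\tau$-continuous seminorm is dominated by a multiple of $|\cdot|_Q$, which is (ii).

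As $\tau$ is Hausdorff, a set $Q$ as in (ii) is linearly dense. Conversely, if $Q$ is linearly dense, then $|\cdot|_Q$ is a norm. This proves the last assertion of Theorem 3. Corollary 1 follows from Lemma 1 and from (8) with $p=|\cdot|$. ■

**REMARK 1** For the dual norm, (8) says that $B_E$ is weakly compact, which recovers the failure of the Attouch theorem in every nonreflexive space. If the weak* topology satisfies (ii), then $E=\bigcup nQ$, and $E$ is reflexive by Baire's theorem. Memoryless weak* results in nonreflexive spaces therefore need a restriction on the functions.

The next example shows that Theorem 4 fails if the choice of $u_n$ may depend on the whole sequence. The space is a variant of the one in Pol (1979).

**EXAMPLE 1** Let $S\subset\omega_1$ be a stationary set of limit ordinals with stationary complement. For $\eta\in S$ let $L_\eta\subset\eta$ be cofinal and of order type $\omega$. Let $E$ be the closed span in $\ell_\infty(\omega_1)$ of
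$$G=\{1_{\{\alpha\}}:\alpha<\omega_1\}\cup\{1_{L_\eta}:\eta\in S\}.$$
Take a suitable model $M$ with $\delta:=M\cap\omega_1\in S$. Every element of $E_M$ tends to $0$ along $L_\delta$, while the evaluations at points of $L_\delta$ belong to $M$. So (2) fails at $1_{L_\delta}$, and $E$ is not WLD.

Now let $\{f_n\}$ be normalized, and take a suitable model $M$ containing this sequence with $\delta:=M\cap\omega_1\notin S$. Apply Lemma 1 inside $M$ to the convex symmetric hulls of finite subsets of $G\cap M$, and diagonalize. We obtain $u_n\in\partial f_n(x_n)\cap M$ satisfying (a) and tending to $0$ on $G\cap M$.

Each $u\in E^*$ has the form $u(1_{\{\alpha\}})=a_\alpha$, $u(1_{L_\eta})=b_\eta+\sum_{\alpha\in L_\eta}a_\alpha$, with $a,b$ summable. If $u\in M$, then $a,b$ are supported below $\delta$. For $\eta>\delta$ the set $L_\eta\cap\delta$ is finite. Thus every element of $G$ agrees on $E^*\cap M$ with an element of $\operatorname{span}(G\cap M)$. Hence $u_n\to0$ in the Hausdorff locally convex topology of pointwise convergence on $G$.

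## 4. Converses for the weak* topology

We return to functions that are uniformly bounded above on an open set, as in Theorem 4 of Zagrodny (2007). Call a normalized sequence *almost increasing* if the $f_n$ are 1-Lipschitz and there are 1-Lipschitz convex functions $g_1\le g_2\le\cdots$ with $f_n-g_n\to0$ uniformly on bounded sets. For sequences of this form, Mosco convergence to $f$ is equivalent to $g_n\uparrow f$ pointwise.

**THEOREM 5** *$E$ is a subspace of a WCG space if and only if there is a memoryless rule which gives (a) and $u_n\to0$ weak\* for every almost increasing normalized sequence.*

In particular, a memoryless rule giving weak* convergence for all normalized sequences that are uniformly bounded above on an open set can exist only in a subspace of a WCG space.

*Proof.* Let $E\subset F$, where $F$ is generated by a weakly compact convex symmetric set $Q$. For $u\in B_{E^*}$ put
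$$\nu(u):=\inf\{|w|_Q:\ w\in3B_{F^*},\ w|_E=u\}.$$
If $\nu(u_n)\to0$, then $u_n\to0$ weak*. For a 1-Lipschitz function $g$ at stage $n$, minimize $\|x\|+|g(x)|+\nu(u)$ on the graph of $\partial g$ to within $1/n$. For other functions choose arbitrarily. We must show that the infima tend to $0$ along an almost increasing normalized sequence.

We first verify the inequality of Zagrodny (2007) in the form
$$f_n+2d_Q+\epsilon_n\ge0\ \text{ on }E,\qquad\text{for some }\epsilon_n\to0. \tag{9}$$
If it fails, then along a subsequence $f_n(y_n)+2\|y_n-q_n\|<-4\eta$, with $y_n\in E$, $q_n\in Q$ and $\eta>0$. Since $f_n\ge f_n(0)-\|\cdot\|$, the $y_n$ are bounded. We may assume that $q_n\to q$ weakly and $\|y_n-q_n\|\to\alpha$. For each $m$, Mazur's theorem gives a convex combination $z_m$ of sufficiently late terms $y_n$ with
$$g_m(z_m)\le-2\alpha-3\eta,\qquad\|z_m-q\|\le\alpha+\eta.$$
Then $g_m(z_1)\le-\eta$ for every $m$, contrary to $f\ge0$. So (9) holds.

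Extend $f_n$ to $F$ by $+\infty$. The sandwich theorem gives $w_n\in F^*$ and $c_n\in\mathbb R$ with $-2d_Q-\epsilon_n\le w_n+c_n\le f_n$. Hence $\|w_n\|\le2$ and
$$|w_n|_Q-\epsilon_n\le c_n\le f_n(0).$$
It follows that $|w_n|_Q\to0$, and that $w_n|_E$ is an approximate subgradient of $f_n$ at $0$ with error $f_n(0)-c_n\to0$. The Brøndsted–Rockafellar theorem in $E$ gives $u_n\in\partial f_n(x_n)$ with $x_n\to0$ and $\|u_n-w_n|_E\|\to0$. Then $f_n(x_n)\to0$, and $\nu(u_n)\to0$ by the Hahn–Banach theorem.

Conversely, suppose that a rule is given. Fix unit vectors $e\in E$, $e^*\in E^*$ with $e^*(e)=1$, and put $B_0=\{u\in\frac12B_{E^*}:u(e)=0\}$. For $k\ge2$ and a nonempty finite set $L\subset B_0$, let $p_{k,L}$ be the support function of the weak* compact set
$$K_{k,L}:=\operatorname{conv}\big(L\cup(B_0+e^*/k)\big).$$
It is 1-Lipschitz, and it differs from the support function $p_0$ of $B_0$ by at most $\|\cdot\|/k$. Its subgradients lie in $K_{k,L}$. For $\epsilon>0$ put
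$$A_k:=\{x\in B_E:\ |u^{(n)}(p_{k,L})(x)|\le\epsilon\ \text{ for all }n>k\text{ and all }L\}.$$

These sets cover $B_E$. Indeed, if $x$ belonged to none, there would be $k_1<n_1<k_2<\cdots$ and sets $L_j$ with $|u^{(n_j)}(p_{k_j,L_j})(x)|>\epsilon$. The rule would then fail on the sequence with $f_{n_j}=p_{k_j,L_j}$ and all other terms equal to $p_0$.

Let $\phi$ lie in the weak* closure of $A_k$, and let $0<\beta<\operatorname{dist}(\phi,E)$. As in James's characterization of weak compactness, choose alternately $v_i\in B_{E^*}$ and $y_i\in A_k$ so that
$$\phi(v_i)>\beta,\qquad v_i(e)=v_i(y_j)=0\ \ (j<i),\qquad v_j(y_i)>\beta\ \ (j\le i).$$
This is possible because the norm of $\phi$ on the annihilator of a finite dimensional subspace of $E$ equals its distance from that subspace.

A weak* cluster point $v$ of $\{v_i\}$ vanishes at $e$ and at all $y_j$. Put $L_n=\{(v_i-v)/4:i\le n\}\subset B_0$. The functions $p_{k,L_n}$ increase to a nonnegative sublinear function, so $u_n:=u^{(n)}(p_{k,L_n})\to0$ weak*. Write
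$$u_n=(1-t_n)l_n+t_n(b_n+e^*/k),\qquad l_n\in\operatorname{conv}L_n,\quad b_n\in B_0,\quad t_n\in[0,1].$$
Then $t_n=ku_n(e)\to0$. For $n>k$ we have
$$\epsilon\ge u_n(y_n)\ge(1-t_n)\beta/4-t_n,$$
so $\beta\le4\epsilon$. Thus the weak* closure of $A_k$ lies in $E+5\epsilon B_{E^{**}}$, and Theorem 2 applies. ■

Finally, we replace sequences by families $\{f_t\}_{t\in T}\subset\Gamma(E)$ indexed by a topological space. Such a family is *Mosco continuous*, that is, continuous for the topology of Beer (1988), if:

**M1:** $t\mapsto\inf_Wf_t$ is lower semicontinuous for each weakly compact $W\subset E$;

**M2:** $t\mapsto\inf_Vf_t$ is upper semicontinuous for each open $V\subset E$.

It is *locally uniformly bounded* if each point of $T$ has a neighbourhood on which the functions $f_t$ have a common upper bound on a common nonempty open subset of $E$.

For $T=\mathbb N\cup\{\infty\}$, the implication (i)$\Rightarrow$(ii) below gives the weak* approximation theorem of Zagrodny (2005a). The converse is in the spirit of Corson and Lindenstrauss (1966) and Mägerl (1978), who related continuous selections to metrizability.

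**THEOREM 6** *The following are equivalent:*

**i:** *$E$ is WCG;*

**ii:** *for every Mosco continuous, locally uniformly bounded family over any topological space $T$, and every $\bar u\in\partial f_{t_0}(\bar x)$, there are $u_t\in\partial f_t(x_t)$ such that $(x_{t_0},u_{t_0})=(\bar x,\bar u)$, the maps $t\mapsto x_t$ and $t\mapsto f_t(x_t)$ are continuous, and $t\mapsto u_t$ is weak\* continuous;*

**iii:** *for every such family there are subgradients $u_t\in\partial f_t(x_t)$, at some points $x_t$, with $t\mapsto u_t$ weak\* continuous.*

*Proof.* (i)$\Rightarrow$(ii). By Davis, Figiel, Johnson and Pełczyński (1974), there are a reflexive space $R$ and a bounded operator $J:R\to E$ with dense range. Give $R$ a locally uniformly rotund, Fréchet differentiable norm, see Deville, Godefroy and Zizler (1993, Chapter VII). The derivative $\Phi$ of $\frac12\|\cdot\|^2$ is then norm continuous.

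We may assume $\bar x=0$ and $\bar u=0$. Let $r_t$ be the unique minimizer of $f_t(Jr)+\frac12\|r\|^2$, let $m_t$ be the minimum, and put $x_t=Jr_t$. The function $f_t$ is continuous at a point of $J(R)$, so the chain rule gives
$$u_t\in\partial f_t(x_t),\qquad J^*u_t=-\Phi(r_t).$$
We have $r_{t_0}=0$, and $u_{t_0}=0$ because $J^*$ is injective.

Let $t_i\to t$ be a net, and abbreviate the index $t_i$ to $i$. Eventually $f_i\le c$ on the ball of some radius $\delta$ about a point $a=J\bar r$. For $0<\lambda<1$, (M2) eventually gives $y_i$ with $\|y_i-x_t\|<\lambda\delta$ and $f_i(y_i)<f_t(x_t)+\lambda$. Then $(1-\lambda)x_t+\lambda a=(1-\lambda)y_i+\lambda a_i$ with $\|a_i-a\|<\delta$, so
$$f_i\big((1-\lambda)x_t+\lambda a\big)\le(1-\lambda)(f_t(x_t)+\lambda)+\lambda c.$$
Letting $\lambda\to0$ yields $\limsup m_i\le m_t$.

By (M1), the $f_i$ eventually have a common lower bound on $a+J(B_R)$. Since $f_i(a)\le c$, convexity gives $f_i(Jr)\ge-c'(1+\|r\|)$ with $c'$ independent of $i$. Hence the $r_i$ are eventually bounded.

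Suppose that a subnet converges weakly to $r$. Apply (M1) to the intersections of weakly closed neighbourhoods of $Jr$ with a large multiple of $J(B_R)$. This gives $\liminf f_i(Jr_i)\ge f_t(Jr)$ along the subnet. Together with $\limsup m_i\le m_t$, it forces $r=r_t$, $\|r_i\|\to\|r_t\|$ and $f_i(x_i)\to f_t(x_t)$. By local uniform rotundity, the whole net satisfies $r_i\to r_t$ in norm. Thus $J^*u_i\to J^*u_t$ in norm.

For $\|h\|<\delta$ we have
$$u_i(h)\le c-f_i(x_i)-(J^*u_i)(\bar r-r_i).$$
So the $u_i$ are eventually bounded. They converge on the dense subspace $J(R)$, hence weak*.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). Let $T$ consist of the functions $\max\{u,v,w\}$ with $u,v,w\in B_{E^*}$, with the topology of uniform convergence on weakly compact sets. Applying (iii) to this family gives points
$$P\{u,v,w\}\in\operatorname{conv}\{u,v,w\}.$$
They depend only on the set $\{u,v,w\}$. They are also jointly continuous in $u,v,w$, from the Mackey topology to the weak* topology. For $u\ne0$ define $\lambda(u)\in[0,1]$ by $P\{0,u\}=\lambda(u)u$.

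Suppose that $E$ is not WCG. Call a set *large* if it consists of all members of $B_{E^*}$ vanishing on a given countable union of weakly compact sets. Large sets contain nonzero elements and are stable under countable intersections. Every Mackey neighbourhood of $0$ contains a large set.

Given $0\ne u\in B_{E^*}$, choose $x$ with $u(x)=1$. By continuity there is a large set $N(u)$, vanishing at $x$, such that $P\{u/k,v,w\}(x)=P\{u/k,0\}(x)$ for all $k\in\mathbb N$ and $v,w\in N(u)$. This means that
$$P\{u/k,v,w\}\in\lambda(u/k)\,u/k+(1-\lambda(u/k))[v,w]. \tag{10}$$
Let $k\to\infty$, first with $v=w\ne0$. We find that $\ell(u):=\lim_k\lambda(u/k)$ exists and that
$$\lambda=1-\ell(u)\ \text{ on }N(u)\setminus\{0\},\qquad P\{0,v,w\}\in(1-\ell(u))[v,w]\ \text{ for }v,w\in N(u). \tag{11}$$

Fix $u$ and put $b=1-\ell(u)$. Choose nonzero $v\in N(u)$ and $w\in N(u)\cap N(v)$. They are linearly independent. Since $v/k\in N(u)$, we have $\lambda(v/k)=b$ for all $k$, and so $\ell(v)=b$. Applying (11) to $u$ and to $v$ gives $b=\lambda(w)=1-b$. Thus $b=1/2$.

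By (11) for $u$ and (10) for $v$, the point $P\{0,v/k,w\}$ lies in both $b[v/k,w]$ and $bv/k+(1-b)[0,w]$. It therefore equals $bv/k$. Letting $k\to\infty$ gives $P\{0,w\}=0$, that is, $b=0$. This is a contradiction. ■
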